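# Benign Overfitting and Input Fusion for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp conditions for benign overfitting are known for Gaussian inputs and for inputs that behave like them. We give a necessary and sufficient condition, valid for every input distribution, for minimum-norm interpolation to be *stably* benign: consistent, and still consistent after any $o(n)$ features are appended. It implies a distribution-free fusion law. If two inputs are stably benign for a target, then so is their concatenation, whatever their joint law. Without stability this is false, even for independent sub-Gaussian inputs with favorable covariances. Under a uniform integrability condition stability is automatic, and both results hold for ordinary benign overfitting. In particular, the classical effective-rank condition characterizes harmless interpolation of noise as soon as three-dimensional marginals have bounded densities, and two dimensions do not suffice. We also obtain a fusion law for classification. The main tool is an inequality for exchangeable vectors: interpolating worst-case signs on $m$ points costs at most a constant times as much as interpolating random signs on $2m$ points.

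## 1 Introduction

A linear predictor can fit noisy labels exactly and still be consistent. For Gaussian inputs, this benign overfitting is decided by the covariance spectrum and by the position of the signal within it (Bartlett et al., 2020; Tsigler and Bartlett, 2023; Lecué and Shang, 2023). Extensions beyond the Gaussian case impose conditions under which the covariance stays in control.

Such conditions are poorly suited to inputs assembled from several sources. Two blocks can each be Gaussian while their concatenation has no density and contains directions that are active on only a few samples. Liu and Xia (2026) studied fusion for jointly Gaussian blocks. They proved that a sufficient covariance condition survives concatenation, and showed by example that benign overfitting itself need not. They left open the non-Gaussian case and the conditions under which actual consistency is preserved. Both problems lead to one question: *for an arbitrary distribution, what makes interpolation benign, and does that property survive fusion?*

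We replace the spectrum by the distance from one sample to the span of the others. This distance needs no moments, and it is nearly additive under concatenation. It yields an exact criterion for benign overfitting that withstands a vanishing proportion of extra features. The criterion shows that two inputs which withstand $o(n)$ extra features also withstand each other, however large their dimensions and however they are coupled.

### 1.1 Related Work

**Benign overfitting in regression.** Bartlett et al. (2020) introduced the effective-rank conditions, and the split into a low-dimensional head and a diffuse tail, for independent sub-Gaussian coordinates. Tsigler and Bartlett (2023) replace independence by a condition-number assumption on the tail Gram matrix. Koehler et al. (2021) explain Gaussian benign overfitting through the norm of the interpolator. Lecué and Shang (2023) prove matching bounds for each signal in the Gaussian case, and upper bounds for heavier tails. Further sufficient conditions use small-ball assumptions (Shang, 2021), convex concentration, weak moments or log-concavity (Adamczak et al., 2026), or independent coordinates with general norms (Barzilai and Shamir, 2026). These works provide rates, which we do not. Our aim is an equivalence that holds for all distributions.

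**Benign overfitting in classification.** Muthukumar et al. (2021) show that least-squares interpolation can classify consistently when regression fails. Liu and Xia (2026) show that every pattern of benign and non-benign classification can occur under fusion.

**Fusion and perturbations of the input.** Shamir (2022) observed that interpolation weights samples by the inverse squared norms of their high-dimensional parts. Our counterexamples use that mechanism. Laitinen Imanov et al. (2026) show that the variance functional of the Gaussian deterministic equivalent is insensitive to covariance updates of rank $o(n)$. We identify when the actual predictor has this kind of stability.

**Distances and invertibility.** The passage from distances to an $\ell_1$ lower bound on a suitably chosen subset of vectors is a step in proofs of restricted invertibility (Bourgain and Tzafriri, 1987; Naor and Youssef, 2017). Lemma 2 is a weighted version for a random half, proved by classical symmetrization.

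### 1.2 Overview of Results

**A criterion for every distribution.** Stable benign overfitting is equivalent to three conditions: the distance to the span varies slowly with the sample size, no small group of samples dominates the fit, and the target is much cheaper to interpolate than noise (Theorem 1). Under uniform integrability, the criterion describes ordinary benign overfitting (Theorem 3).

**Fusion.** Squared distances add (Theorem 4), and stable benign overfitting is closed under every coupling (Theorem 5). For blocks with bounded three-dimensional marginal densities, the conditions become spectral and closure holds for ordinary benign overfitting (Theorem 6 and Corollary 7). Two examples show that neither stability nor the third dimension can be dropped.

**Classification.** For inputs with slowly varying distances and label noise bounded away from its extremes, stable classification and stable regression are equivalent (Theorem 10).

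### 1.3 Organization

Section 2 fixes the model. Sections 3 and 4 treat regression and classification, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Limits are taken as $n\to\infty$. Every object may depend on $n$, except the positive constants $c,C$. For random $A,B$, we write $A=O_{\mathbb P}(B)$ if $A/B$ is bounded in probability, and $A\asymp_{\mathbb P}B$ if $B/A$ is too. The orthogonal projection onto $F$ is $P_F$.

For an operator $\Sigma\succeq0$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and a fixed $b>0$, put
$$S_k=\sum_{j>k}\mu_j,\qquad r_k=\frac{S_k}{\mu_{k+1}},\qquad R_k=\frac{S_k^2}{\sum_{j>k}\mu_j^2},\qquad k^\star=\min\{k:r_k\ge bn\}.$$
The *covariance certificate* of Liu and Xia is the condition $r_0/n+k^\star/n+n/R_{k^\star}\to0$.

### 2.2 Inputs and labels

An observation consists of a state $\xi$ and a label $Y=f(\xi)+\varepsilon$, where
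$$\mathbb E[\varepsilon\mid\xi]=0,\qquad \mathbb E[\varepsilon^2\mid\xi]\ge c,\qquad \mathbb E[\varepsilon^4\mid\xi]\le C.\tag{1}$$
An *input* is any measurable function $X=X(\xi)$ with values in a separable real Hilbert space, so kernel methods are included. The *fusion* of two inputs is $X^J=(X^1,X^2)$. Their joint law is unrestricted.

Let $(\xi_i,Y_i)_{i\ge0}$ be independent copies. Put $N=n+1$, $f_i=f(\xi_i)$, $\mathbf f=(f_0,\dots,f_n)$ and $\mathbf Y=(Y_0,\dots,Y_n)$. Our only standing assumption on an input is that $X_0,\dots,X_n$ are almost surely linearly independent.

### 2.3 Minimum-norm interpolation

Define
$$\delta_m=\operatorname{dist}^2\big(X_0,\operatorname{span}(X_1,\dots,X_m)\big).$$
Let $K$ be the Gram matrix of $X_0,\dots,X_n$ and let $\Theta=K^{-1}$. Write the component of $X_i$ orthogonal to the other $n$ inputs as $\sqrt{D_i}\,a_i$, with $\|a_i\|=1$. Then $D_0=\delta_n$, $D_i=1/\Theta_{ii}$, and
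$$\langle a_i,X_j\rangle=\sqrt{D_i}\,\mathbf 1\{i=j\},\qquad \langle a_i,a_j\rangle=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}.$$
The minimum-norm interpolant of $y\in\mathbb R^N$ is
$$w(y)=\sum_i\frac{y_ia_i}{\sqrt{D_i}}=\sum_i(\Theta y)_iX_i,\qquad \|w(y)\|^2=y^\top\Theta y.$$
Let $p_i$ be the prediction at $X_i$ of the minimum-norm interpolator trained on the other $n$ observations. The standard leave-one-out identity is
$$Y_i-p_i=D_i(\Theta\mathbf Y)_i=\sqrt{D_i}\,\langle a_i,w(\mathbf Y)\rangle.\tag{2}$$

### 2.4 Benign and stably benign overfitting

Let $I$ be uniform on $\{0,\dots,n\}$ and independent of everything else. By *$k$ appended features* we mean vectors $Z_0,\dots,Z_n\in\mathbb R^k$ computed from the states $\xi_0,\dots,\xi_n$ and independent randomness. Let $p_i^Z$ be the prediction $p_i$ for the inputs $(X_j,Z_j)$.

**Definition.** The input $X$ is *benign* for $f$ if $p_0-f_0\to0$ in probability. It is *stably benign* for $f$ if $p_I^Z-f_I\to0$ in probability for every choice of $k=o(n)$ appended features.

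Appended features include ordinary ones, $Z_i=Z(\xi_i)$, for which $p_I^Z-f_I$ is distributed as the test error. They also include features computed from the whole unlabeled sample, such as spectral embeddings.

Benignity says that the clipped risk $\mathbb E\min\{1,(p_0-f_0)^2\}$ vanishes, which is meaningful without moments. For linear targets and the inputs of Section 3.4, including Gaussian ones, it is equivalent to the usual excess squared risk tending to zero in probability.

## 3 Benign Overfitting in Regression for Arbitrary Inputs

### 3.1 A distribution-free characterization

Let $T_k$ be the sum of the $k$ largest numbers among $1/D_0,\dots,1/D_n$. We use three conditions, with all limits in probability.

- $X$ is **flat** if $\delta_n/\delta_k\to1$ for some $k=o(n)$.
- $X$ is **balanced** if $\delta_nT_k/n\to0$ for every $k=o(n)$.
- $f$ is **cheap** for $X$ if $\delta_n\,\mathbf f^\top\Theta\mathbf f/n\to0$.

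**Theorem 1 (Characterization).** *An input $X$ is stably benign for $f$ if and only if $X$ is flat and balanced and $f$ is cheap.*

**Remark.** The number $1/D_i$ is the squared norm needed to fit a unit label at sample $i$ and zero elsewhere. Balance says that no $o(n)$ samples carry a substantial cost, and cheapness compares the target with $n$ typical noisy labels. Ordinary linear features already force $\delta_nT_N/n=O_{\mathbb P}(1)$ in finite dimension, and balance is the uniformly integrable form of this bound. The proof is in Appendices A.2–A.4.

The conditions control only distances, so the smallest eigenvalue of $K$ may be far below $\delta_n$. The following inequality takes the place of an eigenvalue bound.

**Lemma 2 (Doubling inequality).** *Let $(x_i,c_i)_{i=1}^{2m}$ be exchangeable, with $x_i$ in a Hilbert space and $c_i\ge0$. Let $D_i^+$ be the squared distance from $x_i$ to the span of the other $2m-1$ vectors. Then*
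$$\mathbb E\sup\Big\{\sum_{i\le m}c_i\sqrt{D_i^+}\,|\beta_i|:\Big\|\sum_{i\le m}\beta_ix_i\Big\|\le1\Big\}\le2\sqrt{m\,\mathbb Ec_1^2}.$$

**Remark.** By duality, the supremum is the largest norm needed to interpolate labels $|y_i|\le c_i\sqrt{D_i^+}$ on the first $m$ points. Labels of these sizes with random signs on all $2m$ points have mean squared cost $2m\,\mathbb Ec_1^2$. The proof is in Appendix A.1.

### 3.2 When stability is automatic

Call $(X,f)$ *regular* if there are numbers $\lambda_n>0$ such that $\delta_n=O_{\mathbb P}(\lambda_n)$ and the sequence $\lambda_n(1+f_0^2)/\delta_{4n+3}$ is uniformly integrable.

**Theorem 3 (Ordinary benign overfitting).** *If $(X,f)$ is regular, the following are equivalent: $X$ is benign for $f$; $X$ is stably benign for $f$; $X$ is flat and $f$ is cheap.*

**Remark.** Regularity only limits how often the distance is unusually small or the target unusually large. It does not imply flatness. The proof is in Appendix A.5.

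### 3.3 Fusion closure

Superscripts $1,2,J$ indicate the input from which a quantity is computed.

**Theorem 4 (Addition law).** *For any two inputs and any $k=o(m)$,*
$$\delta_m^1+\delta_m^2\le\delta_m^J\le(1+o_{\mathbb P}(1))(\delta_k^1+\delta_k^2).\tag{3}$$
*The fusion is flat if and only if $(\delta_n^1+\delta_n^2)/(\delta_k^1+\delta_k^2)\to1$ in probability for some $k=o(n)$. In that case $\delta_n^J/(\delta_n^1+\delta_n^2)\to1$ in probability.*

**Remark.** Fusion never destroys flatness. It creates flatness exactly when the sum of the two squared distances varies slowly.

**Theorem 5 (Closure).** *Let $X^1,X^2$ have an arbitrary joint law, and let $\lambda^r$ be a median of $\delta_n^r$.*

1. *If both inputs are stably benign for $f$, then so is $X^J$.*
2. *If both are flat and balanced, then so is $X^J$. It is then stably benign for $f$ if and only if*
$$\frac{\lambda^1+\lambda^2}{n}\,\mathbf f^\top(K^1+K^2)^{-1}\mathbf f\to0\quad\text{in probability}.$$
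3. *If $X^r$ is stably benign for a target $f^r$, $r=1,2$, then $(X^1/\sqrt{\lambda^1},X^2/\sqrt{\lambda^2})$ is stably benign for $f^1+f^2$.*

**Remark.** Part 1 treats redundant sources. Part 3 treats complementary sources, with a normalization that uses no labels. Both extend to any fixed number of blocks. The non-closure example of Liu and Xia compares each block with its own best predictor, and the joint target there is not the sum of those predictors. Theorems 4 and 5 are proved in Appendix A.6.

### 3.4 Spectral consequences

Consider the following assumption on one input.

**(M)** The operator $\Sigma=\mathbb E[X\otimes X]$ has finite trace and rank greater than $n$. Any three linear functionals of $X$ that are orthonormal in $L^2$ have a joint density bounded by $C$.

It holds for centered log-concave inputs of rank greater than $n$. It also holds for Gaussian scale mixtures $sG$ with $\mathbb Es^2=1$ and $\mathbb Es^{-3}\le C$, whose norms need not concentrate and whose higher moments may be infinite. The spectral condition is

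**(E)** $r_k/n\to\infty$ for some $k=o(n)$.

This is equivalent to the condition $k^\star/n+n/R_{k^\star}\to0$ of Bartlett et al. (2020).

**Theorem 6 (Spectral criterion).** *Assume (M).*

1. *$X$ is flat if and only if (E) holds. In that case $X$ is balanced, $\delta_n\asymp_{\mathbb P}S_n$, and $(X,f)$ is regular whenever $\mathbb Ef^{12}\le C$.*
2. *Condition (E) is necessary for $X$ to be benign for any target. If $f=\langle w,X\rangle$ and $S_n\|w\|^2/n\to0$, it is also sufficient.*
3. *Suppose also that $\mathbb Ef^{12}\le C$ and $\|\langle v,X\rangle\|_{L^{12}}\le C\|\langle v,X\rangle\|_{L^2}$ for all $v$. Then $X$ is benign for $f$ if and only if (E) holds and*
$$\inf_w\Big\{\frac{S_n}{n}\|w\|^2+\mathbb E(f-\langle w,X\rangle)^2\Big\}\to0.$$

**Corollary 7 (Closure for ordinary benign overfitting).** *Let $X^1$ and $X^2$ each satisfy (M), with an arbitrary joint law. Then $X^J$ is benign for $f$ in either of the following cases.*

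1. *Both blocks are benign for $f$, and $\mathbb Ef^{12}\le C$.*
2. *Both blocks satisfy the covariance certificate, and $f=\langle w,X^J\rangle$ with $\|w\|^2\|\Sigma^J\|\le C$.*

**Remark.** The fused input need not satisfy (M). Part 2 turns the covariance law of Liu and Xia into a risk statement under arbitrary nonlinear dependence. The proofs are in Appendix A.7.

### 3.5 Two case studies

**Proposition 8 (Closure fails without stability).** *There are two independent sub-Gaussian inputs whose second-moment operators satisfy the covariance certificate, and a common binary label, such that each input is benign for regression and classification while their fusion is benign for neither.*

**Proposition 9 (Three dimensions are needed).** *There is a centered sub-Gaussian input that satisfies the covariance certificate and satisfies (M) with two functionals in place of three, but is not benign for $f=0$.*

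**Remark.** In both examples a single training sample gains enough weight to move every prediction. The constructions are in Appendix A.8.

## 4 Benign Overfitting in Classification for Arbitrary Inputs

Let $Y\in\{-1,1\}$ and $f=\mathbb E[Y\mid\xi]$, with $c\le|f|\le1-c$. The classifier is the sign of the minimum-norm interpolator of the labels. Its excess risk vanishes exactly when $\mathbb P(p_0f_0\le0)\to0$, up to the convention for ties. Call $X$ *stably benign for classification* if $\mathbb P(p_I^Zf_I\le0)\to0$ for every choice of $o(n)$ appended features.

**Theorem 10 (Equivalence of the two tasks).** *A flat input is stably benign for classification if and only if it is stably benign for regression on $f$. Consequently, among flat inputs, stable benign classification is closed under every fusion.*

**Remark.** In this setting, any advantage of classification over regression can be removed by $o(n)$ features. The probit labels of Liu and Xia do not satisfy our bounds on $|f|$, so the two results are complementary. The proof is in Appendix B.

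## 5 Conclusion

Distances to the span and the cost of the target decide stable benign overfitting for every input distribution. Their behavior under concatenation gives a fusion law with no assumption on the dependence between sources. The results are asymptotic, and they do not classify inputs that are benign but unstable. Proposition 8 shows that closure fails for such inputs, and Theorem 3 shows that they are never regular.

## Appendix A. Proofs for the Regression Results

We use two elementary facts throughout.

First, suppose that a quantity attached to the index $I$ tends to zero in probability. By Markov's inequality there is a deterministic $\theta\to0$ such that, with probability tending to one, the quantity is at most $\theta$ for all but $\theta N$ indices.

Second, let $b,b_j$ be vectors that do not depend on the noise, and let $B=\|b\|^2+\sum_j\|b_j\|^2$. By (1), the variable $\|b+\sum_j\varepsilon_jb_j\|^2$ has conditional mean between $cB$ and $CB$, and conditional second moment at most $CB^2$. The Paley–Zygmund inequality gives
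$$\mathbb P_\varepsilon\Big(\big\|b+\textstyle\sum_j\varepsilon_jb_j\big\|^2\ge cB\Big)\ge c.\tag{4}$$

### A.1 The doubling inequality

**Proof of Lemma 2.** Let $e_i$ be the unit vector along the component of $x_i$ orthogonal to the other $2m-1$ vectors, or zero if that component vanishes. If $w=\sum_{i\le m}\beta_ix_i$, then $\langle e_i,w\rangle$ equals $\beta_i\sqrt{D_i^+}$ for $i\le m$ and zero for $i>m$. The supremum is therefore at most
$$\sup_{\|w\|\le1}\sum_{i\le m}\big(c_i|\langle e_i,w\rangle|-c_{m+i}|\langle e_{m+i},w\rangle|\big).$$
Swapping $i$ and $m+i$ preserves the law. We may thus multiply the summands by independent signs $\sigma_i$ without changing the expectation.

The contraction inequality states that $\mathbb E\sup_{t\in T}\sum_i\sigma_i|t_i|\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$ for $T\subset\mathbb R^m$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Applied to the two halves, it gives the bound
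$$2\,\mathbb E\Big\|\sum_{i\le m}\sigma_ic_ie_i\Big\|\le2\sqrt{m\,\mathbb Ec_1^2}.\qquad∎$$

Take $m=N$, $c_i=1$ and i.i.d. vectors $x_0,\dots,x_{2n+1}$. Markov's inequality shows that every random $\beta\in\mathbb R^N$ chosen without knowledge of $I$ satisfies
$$\sqrt{D_I^+}\,|\beta_I|=O_{\mathbb P}\Big(N^{-1/2}\Big\|\sum_{i\le n}\beta_ix_i\Big\|\Big).\tag{5}$$

### A.2 Distances to the span

**Lemma 11.** *Let $L$ have dimension at most $k$, and let $t>1$. In any finite family of vectors, at most $k/(1-1/t)$ members $x_i$ satisfy $\operatorname{dist}(x_i,\operatorname{span}_{j\ne i}x_j)>t\operatorname{dist}(x_i,L)$.*

**Proof.** Suppose that $b>k$ members do. Discard the others, which only increases the left sides, and rescale each remaining vector so that its left side is one. Their Gram matrix $\Gamma$ then has $\operatorname{tr}\Gamma^{-1}=b$.

Now $\Gamma$ is the sum of a positive semidefinite matrix of rank at most $k$ and the Gram matrix of the $P_{L^\perp}x_i$, whose trace is at most $b/t^2$. By Weyl's inequality, the $b-k$ smallest eigenvalues of $\Gamma$ sum to at most $b/t^2$. Their reciprocals sum to at most $b$. Cauchy–Schwarz gives $(b-k)^2\le b^2/t^2$. ∎

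By exchangeability, if $L$ has dimension $o(m)$ and is independent of $X_0,\dots,X_m$, then
$$\delta_m\le(1+o_{\mathbb P}(1))\operatorname{dist}^2(X_0,L).\tag{6}$$

For a subspace $L$ of dimension at most $n$, write
$$t_i=P_{L^\perp}X_i,\qquad d_i=\|t_i\|^2,\qquad U_i=t_i/\sqrt{d_i}.$$
Linear independence of $X_0,\dots,X_n$ implies $d_i>0$ almost surely. Let $\tilde\delta_m\le\delta_m$ be the analogue of $\delta_m$ for the vectors $t_i$.

**Lemma 12.** *$X$ is flat if and only if there is a deterministic $L$ of dimension $o(n)$ with*
$$\eta:=\sup_{\dim F\le n}\mathbb E\|P_FU_0\|^2\to0.$$
*In that case $\delta_m/d_0\to1$ and $\tilde\delta_m/d_0\to1$ in probability whenever $\dim L=o(m)$ and $m=o(n/\eta)$.*

**Proof.** Suppose that $L$ exists. With $F=\operatorname{span}(U_1,\dots,U_m)$ we have $\tilde\delta_m=d_0(1-\|P_FU_0\|^2)$ and $\mathbb E\|P_FU_0\|^2\le\lceil m/n\rceil\eta$. Together with (6), this proves the last claim and hence flatness.

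Conversely, let $X$ be flat with parameter $k$. By Fubini's theorem we can fix $L=\operatorname{span}(X_1,\dots,X_k)$ so that $\mathbb E\|P_FU_0\|^2\le\theta\to0$, where $F$ is spanned by $n-k$ independent copies of $U_0$.

Put $m=\lfloor(n-k)/2\rfloor$. Gram–Schmidt applied to $2m$ copies gives orthonormal vectors $q_i$ with $\mathbb E\|U_i-q_i\|^2\le2\theta$. Let $U,Q$ have these vectors as columns. Since $U^\top U-\mathrm{Id}=U^\top(U-Q)+(U-Q)^\top Q$, the trace norm satisfies
$$\mathbb E\|U^\top U-\mathrm{Id}\|_*\le2\sqrt{2m}\sqrt{4m\theta}\le6m\sqrt\theta.$$

Let $\Gamma$ be the Gram matrix of $jm$ copies, split into $j$ groups of size $m$. Each of the $j^2$ blocks of $\Gamma-\mathrm{Id}$ is a submatrix of a matrix of the preceding kind. Hence $\mathbb E\|\Gamma-\mathrm{Id}\|_*\le6j^2m\sqrt\theta$.

If $\dim F\le n$, then $\sum_i\|P_FU_i\|^2$ is at most the sum of the $n$ largest eigenvalues of $\Gamma$, and so at most $n+\|\Gamma-\mathrm{Id}\|_*$. Thus $\eta\le n/(jm)+6j\sqrt\theta$. Let $j\to\infty$ slowly. ∎

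**Lemma 13.** *If $X$ is benign for $f$, then $X$ is flat and $D_0(\Theta\mathbf f)_0\to0$ in probability.*

**Proof.** Put $V_i=\sum_{j\ne i}\Theta_{ij}^2/\Theta_{ii}^2$. By (2),
$$f_0-p_0=D_0(\Theta\mathbf f)_0+\sum_{j\ne0}\frac{\Theta_{0j}}{\Theta_{00}}\varepsilon_j.$$
So (4) gives $D_0(\Theta\mathbf f)_0\to0$ and $V_0\to0$ in probability. For some $\theta\to0$, the set $g=\{i:V_i\le\theta\}$ omits at most $\theta N$ indices with probability tending to one. Work on this event.

The arithmetic–geometric mean inequality gives
$$\sum_{i,j\in g,\ i\ne j}\langle a_i,a_j\rangle^2\le\sum_{i\in g}V_i\le\theta N.$$
Consequently $M=\sum_{i\in g}a_i\otimes a_i$, acting on the $N$-dimensional span of the inputs, has at most $(\theta+\sqrt\theta)N$ eigenvalues below $1-\theta^{1/4}$. Let $L'$ be the span of their eigenvectors. For every $j$,
$$(1-\theta^{1/4})\operatorname{dist}^2(X_j,L')\le\langle X_j,MX_j\rangle\le D_j.$$

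Choose $k=o(n)$ with $\sqrt\theta\,n=o(k)$, and apply Lemma 11 to $X_0,\dots,X_k$ and $L'$. For all but $o(k)$ of these indices $j$, the squared distance from $X_j$ to the span of the other $k$ vectors is at most $(1+o(1))D_j$. Each such pair of squared distances has the law of $(\delta_k,\delta_n)$. Hence $\delta_n/\delta_k\to1$ in probability. ∎

### A.3 Sufficiency

Define
$$\rho_k^2=\frac{D_I}{N}\big(\mathbf f^\top\Theta\mathbf f+T_k\big).$$
By exchangeability, balance and cheapness together say that $\rho_k\to0$ in probability for every $k=o(n)$. The next proposition therefore proves sufficiency in Theorem 1.

**Proposition 14.** *Let $X$ be flat, and append $k=o(n)$ features. Let $D_i^Z$ be the analogue of $D_i$ for the extended inputs. Then $D_I^Z/D_I\to1$ in probability, and for some $\ell=o(n)$,*
$$p_I^Z-f_I=o_{\mathbb P}(1)+O_{\mathbb P}(\rho_\ell).$$

**Proof.** Take $L$ from Lemma 12. Put $x_i=(X_i,Z_i)$ and $L'=L\oplus\mathbb R^k$, so that $P_{L'^\perp}x_i=t_i$. Let $h_i$ be the component of $x_i$ orthogonal to the other $x_j$. Let $\tilde h_i$ be the component of $t_i$ orthogonal to the other $t_j$. Then $\|\tilde h_i\|^2\le D_i\le D_i^Z=\|h_i\|^2$.

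*Step 1: most dual vectors are explicit.* By Lemma 12, and Lemma 11 applied with $L'$, there is $\theta\to0$ such that
$$g=\{i:\|\tilde h_i\|^2\ge(1-\theta)d_i,\ D_i^Z\le(1+\theta)d_i\}$$
omits at most $\theta N$ indices with probability tending to one. This proves $D_I^Z/D_I\to1$.

The vector $\tilde h_i$ is the projection of both $h_i$ and $t_i$ onto $(L'+\operatorname{span}_{j\ne i}x_j)^\perp$. For $i\in g$, Pythagoras gives $\|h_i-\tilde h_i\|^2\le2\theta d_i$ and $\|t_i-\tilde h_i\|^2\le\theta d_i$. Therefore
$$\big\|h_i/D_i^Z-t_i/d_i\big\|^2\le C\theta/D_i\qquad(i\in g).$$

*Step 2: approximation in norm.* The interpolant of all $N$ labels on the extended inputs is
$$\hat w=\sum_iY_ih_i/D_i^Z=\sum_i\alpha_ix_i.$$
Its noiseless part has squared norm at most $\mathbf f^\top\Theta\mathbf f$, since extra features cannot increase the minimum norm. Put $\gamma_i=\mathbf 1\{i\in g\}\varepsilon_i/d_i$ and $\ell=\lceil\theta N\rceil$. The set $g$ does not depend on the noise. When it omits at most $\theta N$ indices,
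$$\mathbb E_\varepsilon\Big\|\hat w-\sum_i\gamma_it_i\Big\|^2\le\mathbf f^\top\Theta\mathbf f+C\theta\sum_i\frac1{D_i}+C\sum_{i\notin g}\frac1{D_i}\le C\big(\mathbf f^\top\Theta\mathbf f+T_\ell\big).$$

*Step 3: from norms to coefficients.* The projection of $\hat w-\sum_i\gamma_it_i$ onto $L'^\perp$ is $\sum_i(\alpha_i-\gamma_i)t_i$. Apply (5) to the i.i.d. vectors $t_i$. For these vectors, Lemma 12 gives $D_I^+/d_I\to1$. Since $D_I$ and $D_I^Z$ are also $(1+o_{\mathbb P}(1))d_I$, we obtain
$$D_I^Z|\alpha_I-\gamma_I|=O_{\mathbb P}(\rho_\ell).$$
Finally, $Y_I-p_I^Z=D_I^Z\alpha_I$ by (2), and $D_I^Z\gamma_I=\varepsilon_I+o_{\mathbb P}(1)$. ∎

### A.4 Necessity

Fix $k=o(n)$ with $k\ge1$. We construct $k+1$ features that turn interpolation cost into prediction error. We use the fact that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

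*Step 1: the features.* Let $H_0=\operatorname{span}(X_0,\dots,X_n)$. By Gram–Schmidt, choose an isometry $Q:\mathbb R^{k+1}\to H_0$ whose range contains $w(\mathbf f)$ and the vectors $a_i$ belonging to the $k$ smallest $D_i$. Let $G:\mathbb R^{k+1}\to H_0$ be a standard Gaussian map, drawn with fresh randomness. Put
$$W=\sqrt N\,Q+G,\qquad Z_i=\tau W^\top X_i,$$
$$\Phi=\mathbf f^\top\Theta\mathbf f+\sum_i\frac{\|Q^\top a_i\|^2}{D_i},\qquad \bar\rho^2=\frac{D_I\Phi}{N}\ge\rho_k^2.$$

*Step 2: the predictions.* Write $v=w(\mathbf Y)$ and $P_i=\mathrm{Id}-a_i\otimes a_i$ on $H_0$. If the new features have coefficient $\beta/\tau$, the shortest vector completing the fit on the indices $j\ne i$ is $P_i(v-W\beta)$. The total squared norm is $\|P_i(v-W\beta)\|^2+\|\beta\|^2/\tau^2$. Since $P_iW$ is almost surely injective, $p_i^Z$ converges as $\tau\to\infty$ to
$$q_i=Y_i-\sqrt{D_i}\,\langle a_i,v-W\beta^{(i)}\rangle,\qquad \beta^{(i)}=\arg\min_\beta\|P_i(v-W\beta)\|.$$
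Choose a deterministic $\tau$ so large that $p_I^Z-q_I\to0$ in probability.

The vector $\beta^{(I)}$ depends on $G$ only through $P_IG$. Given the data and $I$, this is independent of $G^\top a_I$. Hence, conditionally on the data, $I$ and $P_IG$, the prediction $q_I$ is Gaussian with standard deviation
$$s=\sqrt{D_I}\,\|\beta^{(I)}\|.$$

*Step 3: a lower bound on $s$.* With probability $1-o(1)$ we have $\|W\|\le4\sqrt N$. The normal equations then give $16N\|\beta^{(I)}\|\ge\|W^\top P_Iv\|$. By the symmetry of $G$, with conditional probability at least $1/2$,
$$\|W^\top P_Iv\|\ge\sqrt N\,\|Q^\top P_Iv\|\ge\sqrt N\big(\|Q^\top v\|-|\langle a_I,v\rangle|\big).$$
By (4), $\|Q^\top v\|^2\ge c\Phi$ with conditional probability at least $c$. Using (2), we conclude that given the states and $I$, with probability at least $c-o(1)$,
$$s\ge c\bar\rho-|Y_I-p_I|/\sqrt N.\tag{7}$$

**Proof of necessity in Theorem 1.** Let $X$ be stably benign. It is benign, so it is flat by Lemma 13, and $Y_I-p_I=O_{\mathbb P}(1)$. Since $q_I-f_I\to0$ and $q_I$ is conditionally Gaussian, $s\to0$ in probability. By (7), $\rho_k\le\bar\rho\to0$ in probability. As $k=o(n)$ was arbitrary, $X$ is balanced and $f$ is cheap. ∎

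**Ordinary features.** Suppose that $X$ is finite-dimensional and that $(X,AX)$ is benign for every deterministic linear map $A$ of rank $o(n)$. The same then holds for a scaled independent Gaussian $A$, which is the construction above with $W=G$. Now $\|G^\top P_Iv\|^2/\|P_Iv\|^2$ is a $\chi^2_{k+1}$ variable, and $\|v\|^2\ge cT_N$ with conditional probability at least $c$. The same argument gives $(k/N)\,D_IT_N/N\to0$ for every $k=o(n)$. This is equivalent to $\delta_nT_N/n=O_{\mathbb P}(1)$.

### A.5 Stability under regularity

**Proof of Theorem 3.** Rescale $X$ so that $\lambda_n=1$. Uniform integrability of $1/D_0$ gives $\mathbb ET_k=o(n)$ for $k=o(n)$, so $X$ is balanced. By Theorem 1 and Lemma 13, it remains to show that benignity implies $\mathbf f^\top\Theta\mathbf f=o_{\mathbb P}(N)$.

For $m\in\{N,2N\}$ and $b\subset\{0,\dots,m-1\}$, define
$$\nu_m(b)=\sup\Big\{\sum_{i\in b}|f_i\beta_i|:\Big\|\sum_{i<m}\beta_iX_i\Big\|\le1\Big\}.$$
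We first show that for every $k=o(n)$,
$$\max_{|b|\le k}\nu_N(b)=o_{\mathbb P}(\sqrt N).\tag{8}$$

Let $X_i^*$ be the dual basis of $X_0,\dots,X_{2N-1}$ in their span. Then $\nu_{2N}(b)=\max_\pm\|\sum_{i\in b}\pm f_iX_i^*\|$. By the parallelogram law, $\nu_{2N}^2$ is superadditive on disjoint sets. Lemma 2, with $c_i=|f_i|/\sqrt{D_i^+}$, shows that its value on the full index set is $O_{\mathbb P}(N)$.

Take $j\to\infty$ with $jk=o(n)$. Successively choose $j$ disjoint $k$-subsets of $\{0,\dots,2N-1\}$, each maximizing $\nu_{2N}$ among the available sets, with ties broken uniformly at random. Let $B$ be their union. By superadditivity, all sets $b$ of size at most $k$ disjoint from $B$ satisfy $\nu_{2N}(b)^2=O_{\mathbb P}(N/j)$, uniformly in $b$.

The triples $(X_i,f_i,\mathbf 1\{i\in B\})_{i<2N}$ are exchangeable, and $\mathbb P(0\in B)\to0$. A second use of Lemma 2 gives
$$\mathbb E\,\nu_N(B\cap\{0,\dots,n\})\le2\Big(N\,\mathbb E\big[\mathbf 1\{0\in B\}f_0^2/\delta_{2N-1}\big]\Big)^{1/2}=o(\sqrt N).$$
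Since $\nu_N$ is subadditive and $\nu_N\le\nu_{2N}$, this proves (8).

Now put $\beta=\Theta\mathbf f$ and $F=\sum_if_i\beta_i=\|\sum_i\beta_iX_i\|^2$. By Lemma 13 and regularity, $f_0\beta_0=(f_0/D_0)\,D_0\beta_0\to0$ in probability. Thus for some $\theta\to0$, with probability tending to one, at most $\theta N$ indices have $|f_i\beta_i|>\theta$. Applying (8) to them gives $F\le\theta N+o_{\mathbb P}(\sqrt N)\sqrt F$. Hence $F=o_{\mathbb P}(N)$. ∎

### A.6 Fusion

**Proof of Theorem 4.** The span of the fused samples lies in the direct sum of the two marginal spans. This gives the lower bound in (3). For the upper bound, apply (6) to $X_0^J,X_{k+1}^J,\dots,X_m^J$, with
$$L=\operatorname{span}(X_1^1,\dots,X_k^1)\oplus\operatorname{span}(X_1^2,\dots,X_k^2).$$

Suppose that the stated ratio tends to one. Choose $m=o(n)$ with $k=o(m)$. Then
$$\delta_n^1+\delta_n^2\le\delta_n^J\le\delta_m^J\le(1+o_{\mathbb P}(1))(\delta_n^1+\delta_n^2).$$
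This proves flatness and the last assertion.

Conversely, let $X^J$ be flat. Lemma 12 provides $k=o(n)$ and $m$ with $n=o(m)$ such that $\delta_m^J/\delta_k^J\to1$. Two uses of (3) give
$$\delta_k^1+\delta_k^2\le\delta_k^J=(1+o_{\mathbb P}(1))\delta_m^J\le(1+o_{\mathbb P}(1))(\delta_n^1+\delta_n^2).\qquad∎$$

**Proof of Theorem 5.** In all three parts both inputs are flat. By Theorem 4, so is $X^J$, and $D_I^J=(1+o_{\mathbb P}(1))(D_I^1+D_I^2)$. Since $\Theta^J\preceq\Theta^r$ for both $r$,
$$(\rho_k^J)^2\le(1+o_{\mathbb P}(1))\big((\rho_k^1)^2+(\rho_k^2)^2\big).$$
Theorem 1 now gives part 1. Taking $f=0$ shows that balance is preserved.

Next, a flat and balanced input satisfies $\delta_n\asymp_{\mathbb P}\lambda$ for any median $\lambda$ of $\delta_n$. Indeed, $(k/N)T_N\le T_k$, so balance implies that $N^{-1}\sum_iD_0/D_i$ is bounded in probability. By exchangeability so is $D_0/D_1$, and by Lemma 12 so is $d_0/d_1$. Since $d_0,d_1$ are i.i.d., $d_0$ is comparable in probability to its median. As $\delta_n/d_0\to1$, the claim follows.

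Thus $\delta_n^J\asymp_{\mathbb P}\lambda^1+\lambda^2$, and part 2 follows from Theorem 1.

For part 3, the three conditions are invariant under rescaling, so assume $\lambda^1=\lambda^2=1$. The interpolants of $\mathbf f^1$ and $\mathbf f^2$ then have squared norms $o_{\mathbb P}(n)$. Their concatenation interpolates $\mathbf f^1+\mathbf f^2$, and part 2 applies. ∎

### A.7 Spectral consequences

**The two forms of (E).** If (E) holds, then eventually $k^\star\le k$, and
$$\sum_{j>k^\star}\mu_j^2\le\frac{kS_{k^\star}^2}{(bn)^2}+\frac{S_k^2}{r_k}=o(S_{k^\star}^2/n).$$
Conversely, suppose that $k^\star/n+n/R_{k^\star}\to0$. Choose $\ell=o(n)$ with $\ell R_{k^\star}/n^2\to\infty$. Then $\mu_{k^\star+\ell}\le S_{k^\star}/\sqrt{\ell R_{k^\star}}=o(S_{k^\star}/n)$. The $\ell$ eigenvalues after $k^\star$ sum to at most $S_{k^\star}\sqrt{\ell/R_{k^\star}}=o(S_{k^\star})$. So (E) holds with $k=k^\star+\ell$.

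**Two small-ball estimates.** Assume (M). Complete a linear functional $\zeta$ with $\mathbb E\zeta^2=1$ to an orthonormal triple. The density bound and Markov's inequality give $\mathbb P(|\zeta|\le t)\le CtR^2+2/R^2$ for all $R$. Hence $\mathbb P(|\zeta|\le t)\le C\sqrt t$. In particular, a linear functional tends to zero in probability exactly when it does so in $L^2$, as claimed in Section 2.4.

Let $P$ be an orthogonal projection. Let $P\Sigma P$ have eigenvalues $\omega_1\ge\omega_2\ge\cdots$ and trace $\kappa>0$. Then $\|PX\|^2=\sum_j\omega_j\zeta_j^2$ with orthonormal $\zeta_j$. If this sum is at most $t\kappa$, the indices with $\zeta_j^2\le2t$ carry at least half of the weight $\kappa$. By Markov's inequality,
$$\mathbb P(\|PX\|^2\le t\kappa)\le Ct^{1/4}.\tag{9}$$

Group the $\zeta_j$ into consecutive triples $\zeta^{(l)}$. Then $\|PX\|^2\ge\sum_l\omega_{3l}\|\zeta^{(l)}\|^2$ and $\sum_l\omega_{3l}\ge(\kappa-2\omega_1)/3$. Moreover $\mathbb E\|\zeta^{(l)}\|^{-5/2}\le C$, because $\|z\|^{-5/2}$ is locally integrable in $\mathbb R^3$. Jensen's inequality gives, for $\kappa>2\omega_1$,
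$$\mathbb E\|PX\|^{-5/2}\le C(\kappa-2\omega_1)^{-5/4}.\tag{10}$$

**Proof of Theorem 6, part 1.** Assume (E), so that $S_n/S_k\to1$. Let $L$ be spanned by the top $k$ eigenvectors. By (9), for $\dim F\le n$ and every $t>0$,
$$\mathbb E\|P_FU_0\|^2\le Ct^{1/4}+\frac{n}{t\,r_k}.$$
Lemma 12 gives flatness and $\delta_n\asymp_{\mathbb P}d_0\asymp_{\mathbb P}S_n$.

Apply (10) conditionally to the projection onto $(L+\operatorname{span}(X_1,\dots,X_{4n+3}))^\perp$. Here $\kappa\ge S_k-(4n+3)\mu_{k+1}$ and $\omega_1\le\mu_{k+1}$. For large $n$ this gives
$$\mathbb E(S_n/\delta_{4n+3})^{5/4}\le C.\tag{11}$$
Balance follows. Regularity follows from Hölder's inequality, since $1/6+4/5<1$.

Conversely, let $X$ be flat. Take $L$ from Lemma 12, with $k=\dim L$, and put $P=P_{L^\perp}$. Let $F\subset L^\perp$ be the top $n$ eigenspace of $P\Sigma P$, and let $\kappa_F=\sum_{j\le n}\omega_j$. By (9) and Markov's inequality, $\|P_FU_0\|^2\ge c\kappa_F/\kappa$ with probability at least $1/2$. Hence $\kappa_F/\kappa\to0$.

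Choose $\ell=o(n)$ with $\ell\kappa/(n\kappa_F)\to\infty$. The interlacing inequalities $\mu_{j+k}\le\omega_j\le\mu_j$ give $\mu_{k+\ell+1}\le\kappa_F/\ell$ and $S_{k+\ell}\ge\kappa-\kappa_F$. Thus $r_{k+\ell}/n\to\infty$.

**Part 2.** Necessity follows from Lemma 13. Sufficiency follows from Theorem 1, because $\mathbf f^\top\Theta\mathbf f\le\|w\|^2$.

**Part 3.** Assume (E), and let $w$ make the displayed objective tend to zero. The remainder $h=f-\langle w,X\rangle$ is bounded in $L^{12}$ and tends to zero in $L^2$, hence in $L^{10}$. Let $\mathbf h=(h(\xi_i))_{i\le n}$. The dual form of Lemma 2, Hölder's inequality and (11) give
$$\mathbb E\sqrt{\mathbf h^\top\Theta\mathbf h}\le2\sqrt{N\,\mathbb E[h(\xi_0)^2/\delta_{2n+1}]}=o\big(\sqrt{n/S_n}\big).$$
Since $\sqrt{\mathbf f^\top\Theta\mathbf f}\le\|w\|+\sqrt{\mathbf h^\top\Theta\mathbf h}$, the target is cheap and $X$ is benign.

Conversely, let $X$ be benign. Then (E) holds, and $f$ is cheap by Theorem 3. The minimum-norm interpolant $w$ of $f_1,\dots,f_n$ satisfies $S_n\|w\|^2/n\to0$ in probability. By Lemma 13, also $f_0-\langle w,X_0\rangle=D_0(\Theta\mathbf f)_0\to0$ in probability.

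By Fubini's theorem, some deterministic sequence $w$ has both properties. Then $\langle w,X\rangle$ is bounded in probability. It is therefore bounded in $L^2$ by the small-ball estimate, and so in $L^{12}$. Hence $f-\langle w,X\rangle\to0$ in $L^2$. ∎

**Proof of Corollary 7.** In case 1, both blocks are stably benign by Theorems 6 and 3, and Theorem 5(1) applies. In case 2, both are flat and balanced by Theorem 6. Also $\lambda^r\le2\operatorname{tr}\Sigma^r=o(n\|\Sigma^J\|)$ and $\mathbf f^\top\Theta^J\mathbf f\le\|w\|^2$. Theorem 5(2) applies. ∎

### A.8 The case studies

Consider inputs $(z,s\,g/\sqrt p)$, where $z,s$ are scalars and $g\sim\mathcal N(0,\mathrm{Id}_p)$ is independent of them. For fixed $n$ and $p\to\infty$, the Gram matrix tends to $(z_iz_j)+\operatorname{diag}(s_i^2)$. By the Sherman–Morrison formula, $p_0$ tends to
$$z_0\,\frac{\sum_{i=1}^nz_iY_i/s_i^2}{1+\sum_{i=1}^nz_i^2/s_i^2}.\tag{12}$$
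Choose $p$ so large that $p/n\to\infty$ and the error in (12) is $o_{\mathbb P}(1)$. In both examples $s\le1$, $\mathbb Es^2\to1$ and $\mathbb Ez^2=1$. The blocks are sub-Gaussian, and $r_0\le2$, $k^\star=1$, $R_1=p$, so the certificate holds.

**Proof of Proposition 8.** Take two independent copies of the input with $z=1$, where $s^2=n^{-2}$ with probability $n^{-1/2}$ and $s^2=1$ otherwise. Let $Y\in\{-1,1\}$ be independent of both, with mean $f=1/2$.

For either block, about $\sqrt n$ samples have weight $n^2$ in (12), and the others have total weight at most $n$. Hence $p_0\to1/2$ in probability.

For the fusion, (12) holds with $z=1$ and with $s_i^2$ replaced by its average over the two blocks. With probability tending to $e^{-1}$, exactly one training sample has small $s$ in both blocks. It has weight $n^2$, and the others have total weight at most $2n$. On this event $p_0$ is within $o_{\mathbb P}(1)$ of that sample's label, which equals $-1$ with probability $1/4$. Both tasks fail. ∎

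**Proof of Proposition 9.** Let $z$ and $Y$ be independent standard Gaussians. Independently, let $s^2=1/n$ with probability $1/n$, and $s^2=1$ otherwise. Given $s$, the input is Gaussian with covariance at least $s^2\Sigma$. Every orthonormal pair of functionals therefore has density at most $\mathbb Es^{-2}/(2\pi)\le1/\pi$.

With probability tending to $e^{-1}$, exactly one training index $j$ has $s_j^2=1/n$. Then (12) equals $z_0z_jY_j/(1+z_j^2)+o_{\mathbb P}(1)$, which does not tend to zero. ∎

## Appendix B. Proofs for the Classification Results

**Proof of Theorem 10.** The bounds on $|f|$ imply (1), and show that stable regression implies stable classification.

Suppose that $X$ is flat but not stably benign for regression. By Theorem 1, $\rho_k$ fails to tend to zero for some $k=o(n)$. Increase $k$ so that it exceeds the $\ell$ given by Proposition 14 with no appended features. Use the construction of Appendix A.4 for this $k$. Then
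$$p_I=O_{\mathbb P}(1+\bar\rho).\tag{13}$$

*Step 1: the new prediction is also $O_{\mathbb P}(1+\bar\rho)$.* Let $\alpha=\Theta\mathbf Y$, and let $\alpha^Z$ be the corresponding coefficients for the extended inputs. Solving the minimum-norm problem on all $N$ points gives
$$\sum_i(\alpha_i-\alpha_i^Z)X_i=W(W^\top W+\tau^{-2}\mathrm{Id})^{-1}W^\top v.$$
The part of $W$ orthogonal to the range of $Q$ is a standard Gaussian matrix of size $(N-k-1)\times(k+1)$. So the least singular value of $W$ is at least $\sqrt N/2$ with probability tending to one. The displayed vector then has norm at most
$$2\|Q^\top v\|+2\|G^\top v\|/\sqrt N.$$

Given the states, $\mathbb E\|Q^\top v\|^2\le C\Phi$ and
$$\mathbb E\|G^\top v\|^2\le C(k+1)(\mathbf f^\top\Theta\mathbf f+T_N)\le CN\Phi.$$
Now (5) and Lemma 12 give $D_I|\alpha_I-\alpha_I^Z|=O_{\mathbb P}(\bar\rho)$. Since $D_I^Z/D_I\to1$, equations (2) and (13) show that $p_I^Z$ and $q_I$ are $O_{\mathbb P}(1+\bar\rho)$.

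*Step 2: its sign is random.* Write $q_I=m+s\,g$, where $m$ is the conditional mean and $g$ is a standard Gaussian independent of $(m,s,f_I)$. Pass to a subsequence on which $\mathbb P(\bar\rho\ge c)\ge c$. By (7) and (13), the event $s\ge c'(1+\bar\rho)$ has probability bounded below, for some $c'>0$.

By Step 1 and $m=q_I-sg$, there is a constant $M$ such that $\{s\ge c',\ |m|\le Ms\}$ also has probability bounded below. Given this event, $q_I\operatorname{sign}(f_I)<-1$ with probability at least $\mathbb P(g>M+1/c')$. Since $p_I^Z-q_I\to0$, the input is not stably benign for classification.

The closure statement follows from the equivalence and Theorem 5(1). ∎
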